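# Independent innovations in discretized composable Markov processes

Claude

*Autonomous unpublished manuscript*

ABSTRACT:

A local independence graph can be carried over to discrete time by sampling a composable Markov process, or by postulating a Markov chain with independent innovations. We ask when the two constructions give the same chain, and whether they then give the same graph. The processes considered are time-homogeneous, with finitely many states and recurrent components. If a process has at least one edge, its innovations are dependent at all sufficiently short lags. Nevertheless, every graph belongs to some process whose innovations are exactly independent at a prescribed lag. For acyclic graphs, independent innovations force the sampled chain to have precisely the graph of the process. Without independence, the spurious effects that sampling creates in an acyclic system are bounded by an explicit multiple of the dependence among the innovations. Feedback changes the picture: the graphs that can be hidden behind independent sampled components are exactly those in which every edge is reciprocated.

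## 1 Introduction

This paper compares two ways of using local independence graphs for data collected at discrete times. A composable Markov process (Schweder, 1970) consists of components that never jump simultaneously. Its graph has an edge $k\to j$ if the intensities of component $j$ depend on the state of component $k$. Didelez (1999, Section 4) gives two discrete time counterparts. The first is the composable Markov chain, whose components are updated independently given the previous state. The second is the chain obtained by observing a continuous time process on a grid. She treats them as alternatives, and suggests that independent innovations may be plausible for daily measurements but not for weekly ones. We ask whether a chain can be of both kinds. If so, it carries two graphs, and we want to know whether they agree.

Earlier work gives little reason to expect agreement. After sampling, a component depends in general on all its ancestors and not only on its parents (Didelez, 1999, Proposition 4.8(b) and the comments following it). The same effect is described by Nodelman et al. (2002, 2003) for continuous time Bayesian networks, and by Aalen et al. (2016). In linear time series, coarse observation can create instantaneous dependence (Breitung & Swanson, 2002) and obscure lagged dependence (Barnett & Seth, 2017). Moreover, different intensity matrices can have the same transition matrix (Speakman, 1967; Singer & Spilerman, 1976). Methods for recovering a graph from subsampled data use faithfulness (Hyttinen et al., 2016), which excludes the cancellations studied here, or linearity with non-Gaussian noise (Gong et al., 2015). The separation theory of the two model classes has been developed by Didelez (2007), Niemiro & Rajkowski (2023) and Niemiro (2024). To our knowledge their intersection has not been examined.

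We work with time-homogeneous processes in which each component can reach all its states, by transitions that remain possible whatever the other components do. Our main result is that, if the graph is acyclic and the innovations are independent at a single lag, then the two graphs are equal. The lag may be arbitrarily long, and no genericity is assumed. The proof starts from the familiar fact that an intensity matrix commutes with its exponential.

Section 2 fixes the notation and shows that lags with independent innovations are isolated. Section 3 treats acyclic graphs. It contains the main result, a bound for innovations that are only nearly independent, and an example of exact independence. Section 4 deals with feedback. We construct a family of possible pairs of graphs and show that it is complete if the graph of the process is acyclic, if the sampled graph is empty, or if there are two components. Whether it is complete in general remains open, as discussed in Section 5.

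## 2 Composable processes and their discretization

Let $V=\{1,\dots,K\}$ and $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_K$ with $2\le|\mathcal S_j|<\infty$. We write $y_{-j}$, $y_{<j}$ and $y_{\le j}$ for the obvious subvectors of $y\in\mathcal S$. The norm $\|\cdot\|$ of a matrix is its largest absolute row sum.

**Definition 2.1** *Composable finite Markov process, CFMP (Schweder, 1970; Didelez, 1999)*

A time-homogeneous Markov process $\mathbf Y=(Y_1,\dots,Y_K)$ on $\mathcal S$ is a *CFMP* if its intensity matrix has the form
$$Q(y,z)=\sum_{j\in V}B_j(y)(y_j,z_j)\,\mathbf 1\{y_{-j}=z_{-j}\},$$
where $B_j(y)$ is an intensity matrix on $\mathcal S_j$ that depends only on $y_{-j}$. Its *local independence graph* $G$ has the edge $k\to j$, $k\neq j$, if and only if $B_j(y)$ is not constant in $y_k$. //

Thus $G$ is the smallest graph permitted by Didelez (1999, Definition 3.2). We put $q=\max_y|Q(y,y)|$, so that $\|Q\|=2q$.

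**Assumption 2.2** *Recurrent components*

For each $j$, the set of pairs $a\ne b$ with $B_j(y)(a,b)>0$ does not depend on $y$. We call these pairs the *possible transitions* of component $j$. Every state of $\mathcal S_j$ can be reached from every other by possible transitions. //

The assumption is in force throughout, except in Lemma 3.1 and Theorem 3.2. All our examples satisfy it. It implies that the transition matrix $P=e^{hQ}$ at any lag $h>0$ has positive entries.

**Definition 2.3** *Sampled graph / independent innovations*

For a lag $h>0$ define stochastic matrices $M_j(y)$ on $\mathcal S_j$ by
$$M_j(y)(a,b)=\Pr\big(Y_j(h)=b\mid Y_j(0)=a,\ \mathbf Y_{-j}(0)=y_{-j}\big).$$
The *sampled graph* $G_h$ has the edge $k\to j$, $k\ne j$, if and only if $M_j(y)$ is not constant in $y_k$. Put
$$\tilde P(y,z)=\prod_{j\in V}M_j(y)(y_j,z_j),\qquad \varepsilon_h=\|P-\tilde P\|.$$
The process has *independent innovations at lag $h$* if $\varepsilon_h=0$. //

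The equation $\varepsilon_h=0$ says that $\mathbf Y(0),\mathbf Y(h),\mathbf Y(2h),\dots$ is a composable Markov chain in the sense of Didelez (1999, Definition 4.1). In that case $G_h$ is its local independence graph.

Both $P$ and $\tilde P$ equal $I+hQ+O(h^2)$, so the innovations are approximately independent at short lags. Exact independence behaves differently.

**Theorem 2.4** *Isolated lags*

If $G$ has at least one edge, every bounded interval contains only finitely many $h>0$ with $\varepsilon_h=0$. In particular, $\varepsilon_h>0$ for all sufficiently small $h>0$. //

Proof:

Suppose that some bounded interval contains infinitely many such lags. Take a state $y$ and possible transitions out of $y$ of two components $j\ne k$. Let $y^j,y^k,y^{jk}$ be the states reached by making the first, the second, or both. Independent innovations imply
$$P(y,y)P(y,y^{jk})=P(y,y^j)P(y,y^k).$$
Both sides are entire functions of $h$, so they agree for all $h$. Comparing the coefficients of $h^2$ gives $u+v=2$, where
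$$u=\frac{Q(y^k,y^{jk})}{Q(y,y^j)},\qquad v=\frac{Q(y^j,y^{jk})}{Q(y,y^k)}.$$
Hence $uv\le1$, with equality only if $u=v=1$.

Extend the two transitions to closed walks of possible transitions in $\mathcal S_j$ and $\mathcal S_k$, keeping the other coordinates fixed. Form $u$ and $v$ for every pair consisting of one step from each walk. The product of all the $u$ is one, because it telescopes along the walk in $\mathcal S_k$. Likewise the product of all the $v$ is one. So every $u$ equals one. No possible transition of $k$ changes $B_j$, and therefore $G$ has no edge. $\square$

## 3 Acyclic local independence graphs

In this section $G$ has no directed cycle, and in particular no pair of opposite edges. We number the vertices so that $k\to j$ implies $k<j$. Then $Q$ maps functions of $y_{\le j}$ to functions of $y_{\le j}$, so $\mathbf Y_{\le j}$ is a Markov process (cf. Schweder, 1970). Consequently both $B_j(y)$ and $M_j(y)$ depend only on $y_{<j}$.

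Fix $j\ge2$. Let $A$ be the intensity matrix of $\mathbf Y_{<j}$, and for $y,z\in\mathcal S_{<j}$ put
$$N(y,z)=\prod_{l<j}M_l(y)(y_l,z_l).$$
The following lemma expresses the change of $M_j$ along a transition in terms of $B_j$.

**Lemma 3.1** *Commutation identity*

Suppose that $\varepsilon_h\le\frac12e^{-2qh}$. Then $N$ and all $M_l(y)$, $l<j$, are invertible, and
$$N^{-1}(z,x)=\prod_{l<j}M_l(x)^{-1}(z_l,x_l).\tag{1}$$
Define matrices on $\mathcal S_j$ by
$$T_j(y,x)=\sum_zN(y,z)\,B_j(z)\,N^{-1}(z,x).\tag{2}$$
Then, for all $x\ne y$ in $\mathcal S_{<j}$,
$$\big\|A(y,x)\{M_j(x)-M_j(y)\}-M_j(y)T_j(y,x)\big\|\le16\,q\,e^{2qh}\varepsilon_h.\tag{3}$$
//

Proof:

Marginalization gives $\|N-e^{hA}\|\le\varepsilon_h$. Since $\|e^{-hA}\|\le e^{2qh}$, the matrix $N$ is invertible and $\|N^{-1}\|\le2e^{2qh}$.

Let $\hat M_l$ be the matrix on $\mathcal S_{<j}$ that updates coordinate $l$ by $M_l(y)$ and leaves the other coordinates unchanged. Then $N=\hat M_{j-1}\cdots\hat M_1$. Each factor is therefore invertible, and so are its diagonal blocks $M_l(y)$. Multiplying the inverses in reverse order gives (1).

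Now write matrices on $\mathcal S_{\le j}$ in blocks indexed by $y,z\in\mathcal S_{<j}$. The intensity matrix $Q'$ of $\mathbf Y_{\le j}$ has blocks $A(y,z)I+\mathbf 1\{y=z\}B_j(y)$. The corresponding margin $\tilde P'$ of $\tilde P$ has blocks $N(y,z)M_j(y)$. Put
$$D(y,z)=(Q'\tilde P'-\tilde P'Q')(y,z)-(AN-NA)(y,z)\,M_j(y).$$
Multiplying out yields
$$D(y,z)=\sum_xA(y,x)N(x,z)\{M_j(x)-M_j(y)\}+N(y,z)\{B_j(y)M_j(y)-M_j(y)B_j(z)\}.\tag{4}$$
The matrices $\tilde P'$ and $N$ lie within $\varepsilon_h$ of $e^{hQ'}$ and $e^{hA}$, which commute with $Q'$ and $A$ respectively. Each of the two commutators thus has norm at most $4q\varepsilon_h$, and $\|D\|\le8q\varepsilon_h$. By (4), the matrix inside the norm in (3) is the $(y,x)$ block of $D(N^{-1}\otimes I)$. This proves (3). $\square$

It follows that an ancestor which is not a parent can have a lagged effect only to the extent that the innovations are dependent.

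**Theorem 3.2** *Bound on spurious effects*

Let $G$ be acyclic, and let $k\ne j$ be vertices such that $k\to j$ is not an edge of $G$. If $y,x\in\mathcal S$ differ in coordinate $k$ only, then for every $h>0$
$$Q(y,x)\,\|M_j(x)-M_j(y)\|\le16\,q\,e^{2qh}\,\varepsilon_h.\tag{5}$$
//

Proof:

The left side vanishes if $k>j$, and it never exceeds $2q$. So we may assume $k<j$ and $\varepsilon_h\le\frac12e^{-2qh}$, and drop the coordinates from $j$ onwards. By (1) and (2),
$$T_j(y,x)=\sum_zB_j(z)\prod_{l<j}M_l(y)(y_l,z_l)\,M_l(x)^{-1}(z_l,x_l).$$
The matrix $B_j(z)$ does not involve $z_k$, and $M_k(x)=M_k(y)$. Summing over $z_k$ therefore produces the $(y_k,x_k)$ entry of the identity matrix, which is zero. Hence $T_j(y,x)=0$, and (3) gives (5). $\square$

The first power of $\varepsilon_h$ in (5) cannot be improved. For three binary components with graph $1\to2\to3$, the effect of $y_1$ on $M_3$ is of exact order $h^2$ as $h\to0$, while $\varepsilon_h=O(h^2)$.

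We now turn to exact independence. If $\varepsilon_h=0$, the factorization used for $N$ applies to the invertible matrix $P$, so all $M_j(y)$ are invertible. Then (3) and (2) give
$$T_j(y,x)=A(y,x)\{M_j(y)^{-1}M_j(x)-I\},\qquad x\ne y,\tag{6}$$
$$N(y,z)B_j(z)=\sum_xT_j(y,x)N(x,z).\tag{7}$$
We want to show that no edge $k\to j$ disappears. The danger is a common parent of $k$ and $j$, whose influence might be offset by the edge. The next lemma rules this out. It is proved in the appendix.

**Lemma 3.3** *Transitions of a common parent*

Let $\varepsilon_h=0$ and $i<k<j$, and suppose that $M_j(y)$ is constant in $y_k$. If $y'$ arises from $y$ by a possible transition of component $i$, and $M_j(y')\ne M_j(y)$, then $M_k(y')=M_k(y)$. //

**Theorem 3.4** *Equality of the two graphs*

Let $\mathbf Y$ be a time-homogeneous CFMP with recurrent components and acyclic graph $G$. If its innovations are independent at lag $h$, then $G_h=G$. //

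Proof:

Suppose that $k\to j$ is not in $G$. By Theorem 3.2, no possible transition of $k$ changes $M_j$. By Assumption 2.2, $M_j$ is constant in $y_k$, so the edge is not in $G_h$.

Conversely, suppose that $k\to j$ is not in $G_h$. We may assume $k<j$. Fix $y\in\mathcal S_{<j}$ and write (7) as
$$B_j(z)=T_j(y,y)+\sum_{x\ne y}T_j(y,x)\prod_{l<j}\frac{M_l(x)(x_l,z_l)}{M_l(y)(y_l,z_l)}.$$
Consider a term with $T_j(y,x)\neq0$. By (6), $x$ arises from $y$ by a possible transition of one component $i$, and $M_j(x)\ne M_j(y)$. Thus $i\ne k$ and $x_k=y_k$. Moreover $M_k(x)=M_k(y)$, by the ordering if $i>k$ and by Lemma 3.3 if $i<k$. So the factor with $l=k$ equals one in every nonzero term. Hence $B_j(z)$ is constant in $z_k$. $\square$

Binary components do not leave enough room for the cancellation that independent innovations require.

**Proposition 3.5** *Binary components*

If $G$ is acyclic and some component with two states has a parent, then $\varepsilon_h>0$ for every $h>0$. //

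Proof:

Let $\mathcal S_j=\{0,1\}$, $j\geq2$, and $\varepsilon_h=0$. We show that $B_j$ is constant. Since $D=0$, equation (4) reads
$$M_j(y)B_j(z)-B_j(y)M_j(y)=\sum_{x\ne y}A(y,x)\frac{N(x,z)}{N(y,z)}\{M_j(x)-M_j(y)\}.\tag{8}$$
Put $z=y$ and take traces. The left side vanishes, and the maximum principle for the irreducible matrix $A$ shows that $\operatorname{tr}M_j(y)$ is constant. So all $M_j(y)$ have the same second eigenvalue $\lambda\neq0$.

Let $b(y)=B_j(y)(0,1)$ and $\kappa(y)=b(y)+B_j(y)(1,0)$. On $\mathbb R^2$ modulo the constant vectors, (8) becomes $\lambda\{\kappa(y)-\kappa(z)\}=0$. Hence $\kappa$ is constant. Solving the forward equation for the mean of $Y_j$ gives $\lambda=e^{-\kappa h}$ and
$$m(y):=M_j(y)(0,1)=\int_0^he^{-\kappa(h-s)}\,\mathrm E_y\,b(\mathbf Y_{<j}(s))\,ds.$$
If $b$ is not constant, irreducibility gives $\kappa m(y)<(1-\lambda)\max b$. Let $y$ maximize $m$ and let $z$ maximize $b$. The $(0,1)$ entry on the left of (8) is then
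$$b(z)-\kappa m(y)-\lambda b(y)>0,$$
whereas the same entry on the right is at most zero. So $b$ is constant. $\square$

With four states the cancellation does occur, so Theorem 3.4 is not vacuous.

**Example 3.6** *One edge with independent innovations*

Let $h=1$. The function $F(\zeta)=\int_0^1e^{\zeta s}\sinh s\,ds$ is entire and of exponential type. If it had no zero, Hadamard's theorem would make it the exponential of an affine function. This is impossible, because $F$ tends to zero at both ends of the imaginary axis. Fix a zero $\zeta$; one lies near $-2.27+7.40\mathrm i$. Choose $c_1,c_2,c_3>1$ with
$$\zeta=c_1+c_3-2c_2+\mathrm i(c_1-c_3).$$
Let $W$ be the intensity matrix of the walk on $\mathbb Z_4$ that adds $r$ with intensity $c_r$. The vectors $u(a)=\mathrm i^a$ and $v(a)=(-1)^a$ satisfy
$$Wu=(\nu+\zeta)u,\qquad v^\top W=\nu v^\top,\qquad v^\top u=0,\qquad\text{where }\nu=-2(c_1+c_3).$$

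Let $Y_1\in\{-1,1\}$ change sign with intensity $1/2$, and let $Y_2\in\mathbb Z_4$ have intensity matrix
$$B_2(y_1)=W+y_1U,\qquad U=(\operatorname{Re}u)\,v^\top.$$
Its rows sum to zero and its off-diagonal entries are positive. The graph is $1\to2$.

Since $Ue^{sW}U=0$, the perturbation series for the transition matrix of $Y_2$, given the path of $Y_1$, stops after the linear term. That matrix equals
$$e^W+\int_0^1Y_1(s)\,e^{sW}Ue^{(1-s)W}ds=e^W+e^\nu\operatorname{Re}\Big(u\int_0^1e^{\zeta s}Y_1(s)\,ds\Big)v^\top.$$
For the two-state process $Y_1$,
$$\mathrm E\big(Y_1(s)\mid Y_1(0)=y_1,\ Y_1(1)=z_1\big)=\frac{y_1\sinh(1-s)+z_1\sinh s}{\sinh1}.$$
On averaging over paths with given endpoints, $z_1$ therefore enters only with the factor $F(\zeta)=0$. Thus $Y_1(1)$ and $Y_2(1)$ are independent given $\mathbf Y(0)$. By Theorem 3.4 the sampled graph is $1\to2$. //

## 4 Local independence graphs with feedback

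We now allow directed cycles. An edge $k\to j$ of $G$ is called *reciprocated* if $j\to k$ is also an edge of $G$.

### 4.1 Dependence that disappears under sampling

The following example is a four-state version of the rotation device of Speakman (1967).

**Example 4.1** *An invisible feedback loop*

Let $Y_1,Y_2\in\{-1,1\}$ change sign with intensities $c+\pi y_1y_2$ and $c-\pi y_1y_2$, where $c>\pi$. The graph has both edges. Let $R$ be the permutation matrix of the cycle
$$(1,1)\to(-1,1)\to(-1,-1)\to(1,-1)\to(1,1).$$
Then $Q=Q_0+\pi(R-R^{-1})$, where $Q_0=c(R+R^{-1}-2I)$ describes two independent components. The skew-symmetric matrix $R-R^{-1}$ commutes with $Q_0$ and has eigenvalues $0,0,\pm2\mathrm i$. Hence $e^Q=e^{Q_0}$. At lag one the innovations are independent and the sampled graph is empty. //

One might expect a longer directed cycle to be hidden by a similar rotation. Composability prevents this.

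**Theorem 4.2** *Independent sampled components*

Suppose that $\varepsilon_h=0$ and that $G_h$ is empty, so that $P=M_1\otimes\dots\otimes M_K$. Then every edge of $G$ is reciprocated. Moreover, the intensities are additive: each $B_j(y)$ is a sum of matrices, each depending on at most one coordinate of $y$. //

Proof:

For a function $f$ on $\mathcal S_k$, let $\Phi_kf$ be the off-diagonal part of $M_k^{-1}\operatorname{diag}(f)M_k$. If $\Phi_kf=0$, there is a function $g$ with $f(c)M_k(c,d)=M_k(c,d)g(d)$ for all $c,d$. As $M_k$ is positive, $f$ is constant. So the kernel of $\Phi_k$ consists of the constants.

Fix $j$ and $a\ne b$ in $\mathcal S_j$. Put $f(y_{-j})=B_j(y)(a,b)$ and $L=\bigotimes_{k\ne j}M_k$. Write $Q$ in blocks $Q_{cd}$, $c,d\in\mathcal S_j$, so that $Q_{ab}=\operatorname{diag}(f)$. From $QP=PQ$ we obtain
$$L^{-1}\operatorname{diag}(f)\,L=\sum_{c,d}M_j(a,c)\,Q_{cd}\,M_j^{-1}(d,b).\tag{9}$$
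Say that a matrix on $\mathcal S_{-j}$ *moves* a set of coordinates if it has a nonzero entry at two states that differ in all of them. Conjugation by a matrix acting only on the other coordinates preserves this property. So the left side of (9) moves $\{k\}$ if and only if $\Phi_kf\ne0$, and it moves $\{k,l\}$ if and only if $\Phi_k\Phi_lf\ne0$. Here each map acts on its own variable.

Suppose that $j\to k$ is not in $G$, and take two states that differ in coordinate $k$. The corresponding entry of $Q_{cd}$ is zero for $c\neq d$ and has a common value for $c=d$. Since $\sum_cM_j(a,c)M_j^{-1}(c,b)=0$, the right side of (9) does not move $\{k\}$. Thus $f$ is constant in $y_k$ for all $a\ne b$, and $k\to j$ is not in $G$.

Finally, no $Q_{cd}$ moves two coordinates, so $\Phi_k\Phi_lf=0$ for all $k\ne l$. By the description of the kernels, all mixed second differences of $f$ vanish. Hence $f$ is additive. $\square$

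Merging the components within each block of a partition of $V$ preserves composability, Assumption 2.2 and independence of the innovations. Under independent innovations it replaces both graphs by their quotients, which have an edge from one block to another whenever there is such an edge between their members. Theorems 3.4 and 4.2 therefore give information about arbitrary graphs.

**Corollary 4.3** *Groups of components*

Let $\varepsilon_h=0$.

(a) The quotients of $G$ and $G_h$ by the strongly connected components of $G$ are equal.

(b) In the quotient of $G$ by the weakly connected components of $G_h$, every edge is reciprocated. //

### 4.2 Possible pairs of graphs

**Definition 4.4** *Admissible pair*

A pair $(G,G')$ of directed graphs on $V$ is *admissible* if every edge of $G'$ belongs to $G$, and every edge of $G$ that is missing from $G'$ is reciprocated in $G$. //

**Theorem 4.5** *Realization of pairs*

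(a) For every admissible pair $(G,G')$ and every $h>0$ there is a time-homogeneous CFMP with recurrent components, on suitable finite state spaces, that has graph $G$, independent innovations at lag $h$, and $G_h=G'$.

(b) Conversely, let such a CFMP have independent innovations at lag $h$. Then $(G,G_h)$ is admissible if $G$ is acyclic, or $G_h$ is empty, or $K=2$. //

Proof:

For (a), rescale time so that $h=1$. Take a copy of Example 3.6 for every edge of $G'$, a copy of Example 4.1 for every pair of opposite edges of $G$, and an irreducible two-state process for every vertex. Run all these processes independently, and let $Y_j$ collect the pieces located at $j$. The result is composable and satisfies Assumption 2.2. Its transition matrix at lag one is the tensor product of those of the copies, so the innovations are independent. Its two graphs are the unions of the corresponding graphs of the copies, namely $G$ and $G'$.

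The first two cases of (b) are Theorems 3.4 and 4.2. If $K=2$, then $G$ is either acyclic or has both edges. In the latter case every pair $(G,G')$ is admissible. $\square$

In particular, every graph occurs with $G_h=G$. A graph can be hidden behind independent sampled components if and only if all its edges are reciprocated.

Examples 3.6 and 4.1 oscillate between observations. Our last result shows that feedback can produce independent innovations even when jumps between observations are rare. The range of short lags excluded by Theorem 2.4 therefore cannot be bounded below in terms of $q$ and the state space alone. The proof is given in the appendix.

**Proposition 4.6** *Slow feedback*

For every $\delta>0$ there is a CFMP with two binary components, all of whose single-component intensities lie in $(0,\delta)$, such that $\varepsilon_1=0$ and both $G$ and $G_1$ contain the two edges $1\to2$ and $2\to1$. //

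## 5 Discussion

The two discrete time approaches of Didelez (1999) overlap for every graph, but Theorem 2.4 shows that the overlap is exceptional. For an interacting homogeneous process with recurrent components, frequent observation makes independent innovations a good approximation without making them exact. At a longer lag they may be exact.

For acyclic systems, the dependence among the innovations serves as a check on the sampled graph. If it vanishes, the graph is correct. If it is small, Theorem 3.2 limits the size of any spurious lagged effect. The quantity $\varepsilon_h$ can be estimated from panel data, but using the bound also requires prior bounds on the intensities, and the bound becomes weak when $qh$ is large. Example 4.1 shows that acyclicity cannot be inferred from the sampled chain itself.

Time homogeneity is essential. Let $Y_1\in\{0,1\}$ be at rest during the first two thirds of the sampling interval. Let a binary $Y_2$ switch with intensity $1+y_1$ in the first third and $2-y_1$ in the second, and let only $Y_1$ move in the last third. The graph is $1\to2$, yet the transition matrix is a tensor product.

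We have not determined whether $(G,G_h)$ is admissible for every process with independent innovations. For $K\ge3$, with feedback and a nonempty sampled graph, we have only the restrictions of Corollary 4.3. In particular, we do not know whether such a process can have an edge in $G_h$ that is absent from $G$.

## Appendix

Proof of Lemma 3.3:

Keep $y_{\le i}$ and $y_i'$ fixed, and let $y_{i+1},\dots,y_{j-1}$ vary. Throughout, $y'$ is $y$ with coordinate $i$ replaced by $y_i'$. The intensity $\alpha>0$ of this transition is then fixed. Define
$$r_m(y,c)=\frac{M_m(y')(y_m,c)}{M_m(y)(y_m,c)}\quad(i<m<j),\qquad R_l(y)=M_l(y)^{-1}M_l(y')-I\quad(i<l\le j).$$

We first show that, for $i<l\le j$ and every $z$,
$$R_l(y)\prod_{i<m<l}r_m(y,z_m)\quad\text{does not depend on the varying coordinates of }y.\tag{10}$$
Take (7) with $l$ in place of $j$. Multiply it by $\prod_{m\le i}M_m(y')^{-1}(z_m,y'_m)$, sum over $z_{\le i}$, and divide by $\prod_{i<m<l}M_m(y)(y_m,z_m)$. The left side now involves $y$ only through $y_{\le i}$. On the right, (1) shows that only terms with $x_{\le i}=y'_{\le i}$ remain. By (6) and composability, these vanish unless $x=y'$. The right side is therefore $\alpha$ times the expression in (10), which proves the claim.

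Fix a state $z^0$, and put $s_i=1$ and $s_l(y)=\prod_{i<m\le l}r_m(y,z_m^0)$ for $i<l<j$. The function $s_l$ is positive and depends only on $y_{\le l}$. By (10), the matrices
$$C_l=s_{l-1}(y)R_l(y),\qquad i<l\le j,$$
are constant. By hypothesis, $C_j\ne0$.

Now apply (10) with $l=j$, changing one coordinate of $z^0$ at a time. Since $C_j\ne0$, the positive ratios $t_m(c)=r_m(y,c)/r_m(y,z_m^0)$ do not depend on $y$. Let $\Theta_m=\operatorname{diag}(t_m)$, and let $\Sigma_m(y)$ be the diagonal matrix of the values of $s_m(y)$ as $y_m$ runs through $\mathcal S_m$. Then
$$s_{m-1}(y)\,M_m(y')=\Sigma_m(y)\,M_m(y)\,\Theta_m,\qquad i<m<j.\tag{11}$$
Equivalently,
$$M_m(y)^{-1}\Sigma_m(y)M_m(y)=\{s_{m-1}(y)I+C_m\}\Theta_m^{-1}.$$
Taking traces gives
$$\sum_{y_m}s_m(y)=s_{m-1}(y)\operatorname{tr}\Theta_m^{-1}+\operatorname{tr}(C_m\Theta_m^{-1}),\qquad\operatorname{tr}\Theta_m^{-1}>0.\tag{12}$$

Since $M_j$ is constant in $y_k$, so is $R_j$. From $s_{j-1}R_j=C_j\ne0$ it follows that $s_{j-1}$ is constant in $y_k$. Using (12) for $m=j-1,\dots,k+1$ in turn, we find that $s_k$ is constant in $y_k$. Thus $\Sigma_k(y)$ is a multiple of the identity, and (11) reads $M_k(y')=M_k(y)\Theta$ for a diagonal matrix $\Theta$. Both $M_k(y)$ and $M_k(y')$ are stochastic, so $M_k(y)\Theta\mathbf 1=M_k(y)\mathbf 1$. As $M_k(y)$ is invertible, $\Theta=I$. $\square$

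Proof of Proposition 4.6:

We use the standard degree criterion for bifurcation (cf. Krasnosel'skii, 1964). For $\gamma_j\in[-1,1]$, label the states of component $j$ by the two roots of $\xi_j^2=1+\gamma_j\xi_j$, which have opposite signs. For $\kappa_1,\kappa_2>0$ and $p=(b_1,b_2,d_1,d_2)$, define a composable $Q$ by
$$Q\xi_1=-\kappa_1\xi_1+(b_1+d_1\xi_1)\xi_2,\qquad Q\xi_2=-\kappa_2\xi_2+(b_2+d_2\xi_2)\xi_1.$$
The intensity of the jump from $\xi_j$ to the other root $\xi_j'$ is $Q\xi_j/(\xi_j'-\xi_j)$. For small $p$ it lies in $(0,\kappa_j)$, uniformly in $\gamma_1,\gamma_2$. The graph is empty exactly when $p=0$.

Let $C(t)$ be the covariance of the two components at time $t$, given the initial state $(\xi_1,\xi_2)$. As the components are binary, $\varepsilon_1=0$ if and only if $C(1)=0$ for all four initial states.

Put $x_j=e^{-\kappa_jt}$. At $p=0$ the components are independent, with means $\xi_jx_j$ and variances
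$$v_j=1-x_j^2+\gamma_j\xi_j(x_j-x_j^2).$$
Composability gives $Q(\xi_1\xi_2)=\xi_2Q\xi_1+\xi_1Q\xi_2$, and hence
$$C'=-(\kappa_1+\kappa_2)C+(b_1+d_1\xi_1x_1)v_2+(b_2+d_2\xi_2x_2)v_1+O(|p|^2),\qquad C(0)=0.$$
Write $\langle f\rangle=\int_0^1f/(x_1x_2)\,dt$ and
$$I_1=\langle1-x_2^2\rangle,\quad J_1=\langle x_2-x_2^2\rangle,\quad H_1=\langle x_1(1-x_2^2)\rangle,\quad L_1=\langle x_1(x_2-x_2^2)\rangle.$$
Define $I_2,J_2,H_2,L_2$ by exchanging the indices. Let $\Psi(p)\in\mathbb R^4$ be the coefficient vector of $e^{\kappa_1+\kappa_2}C(1)$ in the basis $1,\xi_1,\xi_2,\xi_1\xi_2$. It is smooth in all parameters, $\Psi(0)=0$, and
$$\Psi'(0)=\begin{pmatrix}I_1&I_2&0&0\\0&\gamma_1J_2&H_1&0\\\gamma_2J_1&0&0&H_2\\0&0&\gamma_2L_1&\gamma_1L_2\end{pmatrix}.$$
Its determinant is $\gamma_1\gamma_2\Delta$, where $\Delta=I_2J_1H_1L_2-I_1J_2H_2L_1$.

The function $\Delta$ is analytic in $(\kappa_1,\kappa_2)$. For $\kappa_2=1$ and $\kappa_1\to\infty$,
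$$\frac{I_1}{J_1}\to e+1,\qquad\frac{J_2}{L_2}\to e-1,\qquad\frac{H_2}{I_2}\to\frac1e,\qquad\frac{L_1}{H_1}=\frac1{(e-1)^2}.$$
The product of these four ratios tends to $(e+1)/\{e(e-1)\}\ne1$, so $\Delta$ is not identically zero. We may therefore fix $\kappa_1,\kappa_2\in(0,\min\{\delta,1/8\})$ with $\Delta\neq0$. Fix also $\gamma_2=1$.

On a sufficiently small ball $|p|<r$, the Brouwer degree of $\Psi$ at $\gamma_1=\pm1$ is the sign of $\pm\Delta$. The two degrees differ. By homotopy invariance, $\Psi(p)=0$ for some $\gamma_1\in[-1,1]$ and some $p$ with $|p|=r$. The corresponding process has $\varepsilon_1=0$ and at least one edge. By Proposition 3.5 it has both edges.

Finally, $\|Q\|<1/2<\log2$, so $Q$ is given by the logarithmic series in $P-I$. If an edge $k\to j$ were missing from $G_1$, then $P$ would preserve the functions of $y_j$, and so would $Q$. This contradicts the presence of $k\to j$ in $G$. $\square$
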